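# The Size of Logical Neural Networks for Probabilistic Automata with an Isolated Cut-Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Ludermir (1992) converted probabilistic automata into networks of probabilistic logic nodes (PLNs) by copying the transition probabilities into the memories of the nodes. A PLN, however, stores only a fixed number of bits at each address. We determine the cost of the conversion under this restriction, for a fixed alphabet and a cut-point isolated by a fixed gap. Every such automaton with $n$ states and arbitrary real probabilities has a bounded-error network of $O(n^3\log^2 n)$ two-input nodes storing only $0$, $1/2$ and $1$. It also has a deterministic network of $O(n^{4.38})$ nodes. Both networks read one symbol per step and work on words of every length. The bound obtained from Rabin's reduction theorem is exponential. With two letters and gap $1/8$, some automata require $\Omega(n^3/\log n)$ nodes, so the exponent 3 is optimal. Without isolation, a network of finite precision need not exist.

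**Key words:** logical neural network, probabilistic automaton, isolated cut-point, finite precision, network size.

## 1. Introduction

Ludermir (1992) showed that PLN networks and probabilistic automata recognise the same languages. Her construction of a network uses a bounded number of nodes for each transition, and hence $O(n^2)$ nodes for $n$ states. It supposes that a memory location can hold the weight of a transition exactly.

This is a substantial supposition. The weights are real numbers, while the memory holds $q$ bits. Rounding the weights is guaranteed to be safe only for about $2^q$ steps, and a network must work on all words. When the cut-point is isolated, one can instead pass to a deterministic automaton (Rabin, 1963), but that automaton may have exponentially many states.

We show that the true cost is polynomial, and we find its exponent. The alphabet, the gap around the cut-point and the permitted error are fixed, and nodes have at most two address lines.

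* **(Theorem 1)** The language of an $n$-state probabilistic automaton with an isolated cut-point is recognised by a deterministic RAM network of $O(n^{4.38})$ nodes. The same holds for a weighted regular grammar with $n$ nonterminals, in the form of Definition 3, whose word weights lie in $[-1,1]$ and whose cut-point is isolated.
* **(Theorem 2)** For the probabilistic automaton, $O(n^3\log^2 n)$ PLNs suffice, with bounded error. Besides 0 and 1 they store a single probability, which may be prescribed in advance.
* **(Theorem 3)** With at least two letters and gap at most $1/8$, networks of fixed precision need $\Omega(n^3/\log n)$ nodes in the worst case, whatever cut-point they use.
* **(Theorem 4)** Without isolation, some five-state automaton has no network of finite precision.

To our knowledge, no subexponential bound was known in the setting of Theorem 1 or Theorem 2. The proofs also show that, in the range of Theorem 3, the $n$-state automata recognise $2^{\Theta(n^3)}$ different languages.

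## 2. RAM and PLN Networks

**Definition 1.** A *PLN network* consists of finitely many logic nodes and delay nodes. A logic node has at most two address lines. It stores a probability at each address and outputs 1 with the addressed probability. A delay node holds a bit, whose initial value is specified. Each line is connected to a node or to an input terminal, and every feedback loop passes through a delay node.

In one step, the binary code of a symbol is placed on the input terminals. The logic nodes fire layer by layer, using independent randomness, and then the delay nodes load their inputs. A designated delay node holds the answer. The network *recognises*, at cut-point $\mu$, the words after which this node holds 1 with probability greater than $\mu$. It recognises $L$ with *error* $\gamma$ if, on every word, its answer about membership in $L$ is wrong with probability at most $\gamma$. Its *size* is the total number of nodes. The number of layers is unrestricted.

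**Definition 2.** A *$q$-bit network* takes its stored probabilities from a prescribed set of at most $2^q$ numbers. A *RAM network* stores only 0 and 1.

Examples of prescribed sets are the values $0,1/2,1$ of Aleksander (1988) and the multiples of $1/(2^q-1)$ suggested by Ludermir (1992).

A Boolean circuit with two-input gates is a RAM network. A fixed one-tape Turing machine using $s$ cells can be run, one move per step, by $O(s)$ nodes. Each cell holds its symbol and, when the head is present, the control state. Such a tape can be loaded and read in parallel.

We use three further published results.

* Any $m$ records can be sorted by a fixed network of $O(m\log m)$ comparators (Ajtai, Komlós and Szemerédi, 1983).
* Two $b$-bit integers can be multiplied with $O(b\log b\log\log b)$ gates (Schönhage and Strassen, 1971).
* Two $n\times n$ matrices can be multiplied in $O(n^{2.376})$ arithmetic operations, by recursive use of a fixed bilinear algorithm with rational coefficients (Coppersmith and Winograd, 1990).

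## 3. Automata Theory

**Definition 3.** A *weighted regular grammar* with $n$ nonterminals is here one in which every production has the form $S\to aS'$, with $a\in\Sigma$, or erases $S$. It is described by a real row vector $\pi$, real $n\times n$ matrices $M_a$ and a real column vector $f$. The weight of $w=a_1\cdots a_t$ is
$$p(w)=\pi M_wf,\qquad M_w=M_{a_1}\cdots M_{a_t}.$$
The grammar is *bounded* if $|p(w)|\le1$ for all $w$.

**Definition 4.** A *probabilistic automaton* is such a triple in which $\pi$ is a probability vector, every $M_a$ is stochastic, and $f\in\{0,1\}^n$.

In both cases the language at cut-point $\lambda\in[0,1]$ is $L=\{w:p(w)>\lambda\}$. The cut-point is *isolated with gap* $\delta>0$ if $|p(w)-\lambda|\ge\delta$ for every $w$.

Throughout, $n\ge2$. Constants in $O(\cdot)$ may depend on $|\Sigma|$, $\delta$, and the parameters $\beta,\gamma$ of Theorem 2. They do not depend on the automaton or on $\lambda$. In the upper bounds we decrease $\delta$ to a power of $1/2$.

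We use the $\ell_1$ norm for rows, the maximum norm for columns, and the largest absolute row sum for matrices. A map from $[n]=\{1,\dots,n\}$ to itself is identified with its 0–1 stochastic matrix. Put $x_u=\pi M_u$ and $y_v=M_vf$.

Two words are in the same *prefix class* if the same suffixes complete them to words of $L$. Prefix classes are the states of the minimal deterministic automaton. We write $\sigma\cdot v$ for the class reached from $\sigma$ by reading $v$. We put $[\sigma,v]=1$ if that class is accepting, and $[\sigma,v]=0$ otherwise. *Suffix classes* are defined symmetrically, and $v\approx v'$ means that $v$ and $v'$ have the same suffix class. Note that $v\approx v'$ implies $uv\approx uv'$.

We now recall the work closest to ours.

Rabin (1963) proved that isolation leaves only $2^{O(n)}$ prefix classes, and Freivalds (2008) showed that exponentially many can occur. Simulations of deterministic automata by threshold networks were optimised by Alon, Dewdney and Ott (1991), Indyk (1995), and Horne and Hush (1996). Their sizes are fixed powers of the number of states, so after Rabin's reduction they too are exponential in $n$.

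De Souto, Ludermir and de Oliveira (2005) carried the equivalence with probabilistic automata over to single-layer sequential RAM-based networks. Siegelmann (1999) replaced real probabilities in stochastic networks by truncations whose length grows with the running time. Svete and Cotterell (2023) obtained size bounds for probabilistic automata whose state is determined by the word read. Our question concerns general transitions, a fixed precision and unbounded input length together.

Several tools below come from elsewhere.

* The recursion in Lemma 1 adapts Savitch (1970). Recomputing in the background is the global rebuilding technique described by Overmars (1983).
* Lemma 4 is a form of the coin theorem of Brody and Verbin (2010) and Steinberger (2013); see also Cohen, Ganor and Raz (2014). Its proof follows their method of collisions and random restrictions. We give it because we need the dependence on $n$.
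* Section 6 uses probability amplification (Moore and Shannon, 1956; Valiant, 1984), evaluated with few states as in the coin problem. It also uses probabilistic checking of computation histories (Condon and Lipton, 1989) and Toeplitz hashing (Mansour, Nisan and Tiwari, 1993). Codes were used to build small probabilistic automata by Freivalds (2008).

## 4. Recognition Method

An approximate state distribution determines its prefix class. Finding the class may take exponential time, but it takes little space. On the other hand, with polynomially many bits, rounding errors need exponential time to become harmful. The network can therefore find the class while it continues to read.

### 4.1 Structure of the network

Fix an $n$-state probabilistic automaton with gap $\delta$. Put $h=n+n/\delta$ and $K=2^h$. Let $\tilde\lambda$ be an $O(1)$-bit number within $\delta/8$ of $\lambda$.

**Lemma 1.** *There are at most $K$ prefix classes and at most $K$ suffix classes. The prefix classes can be given $h$-bit names so that a fixed Turing machine, supplied with a table of $O(n^3)$ bits, does each of the following in space $O(n^3)$ and time $2^{O(n^2)}$.*

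*(a) From a class $\sigma$ it computes a nonnegative vector $\xi(\sigma)$, of norm at most 1 and with $O(n)$-bit entries, that is within $\delta/8$ of $x_u$ for some $u\in\sigma$.*

*(b) From any row $z$ with $O(n)$-bit entries it computes a class $\operatorname{dec}(z)$. This is the class of $u$ whenever $\|z-x_u\|\le\delta/2$.*

*(c) It tests whether a string is a name, finds the initial class, computes $\sigma\cdot a$, and tests whether a class is accepting.*

**Proof.** The *cell* of a row $x\ge0$ of norm at most 1 is $(\lfloor nx_i/\delta\rfloor)_i$. The cell of a column $y\in[0,1]^n$ is $(\lfloor y_i/\delta\rfloor)_i$. In each case the entries sum to at most $n/\delta$, so a cell can be written in unary with $h$ bits.

Vectors in one cell are less than $\delta$ apart. By isolation, $\|x_u-x_{u'}\|<2\delta$ implies that $u$ and $u'$ have the same prefix class, and likewise for columns. This bounds both numbers of classes by $K$. Each class then contains a word of length less than $K$, because the classes form a deterministic automaton, reading backwards in the case of suffixes.

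Choose $b=O(n)$ with $2n(K+1)2^{-b}\le\delta/8$. The table holds $f$, $\tilde\lambda$, and the entries of $\pi$ and the $M_a$ rounded down to $b$ bits. Define $\tilde x_u$ by multiplying by the rounded matrices in turn, rounding down after each multiplication. Each step adds error at most $2n2^{-b}$, so $\|\tilde x_u-x_u\|\le\delta/8$ for $|u|\le K$. Consequently:

$(*)$ If $|u|,|u'|\le K$ and $\tilde x_u,\tilde x_{u'}$ lie in one cell, then $u$ and $u'$ have the same prefix class.

Define a procedure $R_k(\tilde x_u,c)$ which either fails or returns a vector $\tilde x_{uv}$ in the cell $c$, with $|v|\le2^k$. The procedure $R_0$ tries the empty word and each letter. The procedure $R_{k+1}(x,c)$ runs through the cells $c'$ in order and returns the first successful value of $R_k(R_k(x,c'),c)$.

We claim that if $|u|+2^k\le K$ and $|v|\le2^k$, then for some $c$ the call $R_k(\tilde x_u,c)$ returns $\tilde x_{uv'}$ with $uv'$ in the class of $uv$. For $k=0$, take the cell of $\tilde x_{uv}$ and use $(*)$.

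For the step to $k+1$, split $v=v_1v_2$ into parts of length at most $2^k$. By induction, one call gives $\tilde x_{uv_1'}$ with $uv_1'$ in the class of $uv_1$. A second gives $\tilde x_{uv_1'v_2'}$ with $uv_1'v_2'$ in the class of $uv_1'v_2$, which is the class of $uv$. For the cell $c$ of this vector, $R_{k+1}$ succeeds, and by $(*)$ its answer represents the same class. This proves the claim.

Let $\xi_c$ be the result of $R_h$ for the empty word and the cell $c$, when the call succeeds. The vectors $\xi_c$ represent all prefix classes. The same construction on columns gives vectors $\eta_d$ representing all suffix classes. The recursion has depth $h$, stores $O(nb)$ bits per level and makes at most $2K$ calls per invocation. It therefore meets the stated space and time bounds.

Name a class by the least $c$ for which $\xi_c$ represents it. Suppose $\|z-x_u\|\le\delta/2$ and $\eta_d$ approximates $y_v$. Then $|z\eta_d-p(uv)|\le5\delta/8$, so $z\eta_d>\tilde\lambda$ exactly when $uv\in L$.

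Define $\operatorname{dec}(z)$ as the first $c$ for which the tests $\xi_c\eta_d>\tilde\lambda$ and $z\eta_d>\tilde\lambda$ agree for every $\eta_d$. The vectors are recomputed when needed. If there is no such $c$, return the initial class, which is found by decoding the rounded $\pi$. This proves (b), and (a) follows by taking $\xi_c$ for the name $c$.

For (c), a string $c$ is a name exactly when $\xi_c$ exists and decodes to $c$. The class $\sigma\cdot a$ is found by decoding the product of $\xi(\sigma)$ and the rounded $M_a$. Acceptance is tested by $\xi(\sigma)f>\tilde\lambda$. ∎

The network has four parts.

1. A *clock* divides the input into blocks $u_1,u_2,\dots$ of length $T$.
2. An *estimator* is restarted at each block. After reading the part $v$ of the block, it supplies a nonnegative matrix $C$ of norm at most 1, with $O(\log n)$-bit entries. The estimate is *good* if $\|C-M_v\|\le\delta/8$.
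3. A *background machine* is a Turing machine with $O(n^3)$ cells, which runs once in each block.
4. *Registers* hold a class $\sigma$, its vector $\xi(\sigma)$, and the estimate $B$ for the last complete block.

The input of the background machine has a length independent of $T$, and so does the bound on its running time. We can thus choose $T$ afterwards, as a power of 2 at least twice that bound.

### 4.2 Recognition algorithm

Let $u_0$ be the empty word, and let $\sigma_{-1}=\sigma_0$ be the initial class. Initially $B=C=I$. After reading $u_1\cdots u_kv$ with $|v|<T$, the network holds $\sigma_{k-1}$, the estimate $B$ for $u_k$, and the estimate $C$ for $v$. It proceeds as follows.

1. During block $k+1$, the background machine computes $\sigma_k=\operatorname{dec}(\xi(\sigma_{k-1})B)$ and $\xi(\sigma_k)$.
2. At the end of the block, these results enter the registers, $B$ receives $C$, and $C$ is reset to $I$.
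3. At every step, using the updated values, the network answers 1 if and only if $\xi(\sigma)BCf>\tilde\lambda$.

Step 3, evaluated from the right, takes $O(n^2\log^2n)$ nodes. The errors in $\xi(\sigma)$ and in good estimates are each at most $\delta/8$, and all factors have norm at most 1. This gives two facts.

**(F1)** If $B$ is good, then $\operatorname{dec}(\xi(\sigma_{k-1})B)=\sigma_{k-1}\cdot u_k$.

**(F2)** If $B$ and $C$ are good, then the answer is $[\sigma_{k-1},u_kv]$.

## 5. From Grammars and Automata to Neural Networks

**Theorem 1.** *Fix $\Sigma$ and $\delta>0$. Let $L$ be the language, at a cut-point with gap $\delta$, of an $n$-state probabilistic automaton or of a bounded weighted regular grammar with $n$ nonterminals. Then a RAM network of size $O(n^{4.38})$ recognises $L$.*

**Proof.**

*Case 1. A probabilistic automaton.* By Lemma 1 we may take $\log T=O(n^2)$. The estimator maintains the product of the matrices of the letters read. It rounds these matrices, and each product, down to $b=\log_2T+O(\log n)$ bits. The accumulated error is at most $2nT2^{-b}\le\delta/16$. Keeping the leading $O(\log n)$ bits of each entry gives an estimate that is always good. By (F1), $\sigma_k$ is always the class of $u_1\cdots u_k$. By (F2), every answer is correct.

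Each step multiplies two integer matrices with $O(n^2)$-bit entries. Clear the denominators in the fixed bilinear algorithm. Its $O(\log n)$ levels of recursion lengthen the integers by $O(\log n)$ bits and scale the result by a known $O(\log n)$-bit integer, which is then divided out. The estimator thus has $O(n^{2.376}\cdot n^2\log^2n)=O(n^{4.38})$ nodes. The other parts have $O(n^3)$ nodes.

*Case 2. A bounded grammar.* The case $p\equiv0$ is trivial. Otherwise pass to a representation of least dimension, in which both the $x_u$ and the $y_v$ span the space. Since $|x_uy_v|\le1$, the vectors $x_u$ form a bounded set.

Choose among them a basis $x_{w_1},x_{w_2},\dots$ whose determinant is, in absolute value, at least half the supremum. This is the barycentric spanner of Awerbuch and Kleinberg (2004). In this basis, Cramer's rule bounds every coordinate of every $x_u$ by 2. The coordinates of $y_v$ are the numbers $p(w_iv)$, and the rows of $M_w$ are the vectors $x_{w_iw}$. Hence
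$$\|x_u\|\le2n,\qquad \|M_w\|\le2n,\qquad \|y_v\|\le1$$
for all words.

A rounding error is therefore magnified by at most $2n$, however many exact multiplications follow it. With $O(\log n)$ additional bits, all the approximate vectors and matrices of Section 4 and Case 1, now including $f$, are accurate to $\delta/(1000n^3)$. Each tested product has at most four factors, each of norm at most $3n$, so its error is below $\delta/8$.

For cells use cubes of side $\delta/(2n)$. Two rows in one cube differ by at most $\delta$ when multiplied by any $y_v$, and the same holds for two columns and any $x_u$. Thus $(*)$ and its version for suffixes remain true, now with $h=O(n\log n)$. The proof of Lemma 1 gives space $O(nh^2)$ and $\log T=O(h^2)$. The size in Case 1 grows by a power of $\log n$ and is still $O(n^{4.38})$. ∎

To reach the exponent 3 we estimate $M_v$ by sampling. Some estimates will then be bad, and on a long word there will be many bad ones. The main task is to make almost all of them harmless.

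**Theorem 2.** *Fix $\Sigma$, $\delta>0$, $\beta\in(0,1)$ and $\gamma\in(0,1/2)$. Let $L$ be the language of an $n$-state probabilistic automaton at a cut-point with gap $\delta$. Then $L$ is recognised with error $\gamma$ by a PLN network of size $O(n^3\log^2n)$ that stores only $0$, $\beta$ and $1$.*

The proof uses four lemmas. Let $G(v)$ be the relation $\{(s,t):M_v(s,t)>0\}$. Write $SG$ for the image of a set $S\subseteq[n]$ under a relation $G$.

Let $G=G(u)$ for some word $u$. Call a class $\sigma'$ *admissible after* $(\sigma,G)$ if the following holds. For every map $g:[n]\to[n]$ contained in $G$, and every family of nonempty sets $S_c$ whose images $S_cG$ are pairwise disjoint, there is a word $v$ such that
$$\sigma\cdot v=\sigma',\qquad g\subseteq G(v),\qquad S_cG(v)\subseteq S_cG\ \text{ for all }c.$$
The word $v$ may depend on the map and on the family. The true successor $\sigma\cdot u$ is admissible, since $v=u$ always works.

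**Lemma 2.** *Given the table of Lemma 1 and the relations $G(a)$ for $a\in\Sigma$, admissibility is decidable in space $O(n^3)$ and time $2^{O(n^2\log^2n)}$.*

**Proof.** Every state has a successor on every letter, so two sets that meet continue to meet under further images. Hence the sets $S_c$ are disjoint, and so are their images along any suitable word $v$.

Form a graph whose vertices are triples consisting of a prefix class, a map $[n]\to[n]$, and an indexed family of disjoint nonempty subsets of $[n]$. A vertex takes $O(n\log n)$ bits. An edge for the letter $a$ advances the class by $a$, moves each value of the map along some pair in $G(a)$, and replaces each set by its image under $G(a)$.

A suitable $v$ exists exactly when $(\sigma,\mathrm{id},(S_c))$ has a path to some $(\sigma',g,(S_c'))$ with $S_c'\subseteq S_cG$ for all $c$. Savitch's midpoint recursion decides this with a stack of $O(n^2\log^2n)$ bits and $2^{O(n^2\log^2n)}$ edge tests. Lemma 1 performs each edge test in reusable space. Finally, run through all maps and families. ∎

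**Lemma 3.** *Let $u_1,\dots,u_m,z$ be words, and put $z_i=u_{i+1}\cdots u_mz$. Let $\sigma_0,\dots,\sigma_m$ be prefix classes, with $\sigma_{i+1}$ admissible after $(\sigma_i,G(u_{i+1}))$ for every $i<m$. Call $i<m$ critical if some $\sigma'$ admissible after $(\sigma_i,G(u_{i+1}))$ satisfies $[\sigma',z_{i+1}]\ne[\sigma_i,z_i]$. Then at most $K^2$ indices are critical.*

**Proof.** There are at most $K^2$ pairs of a prefix class and a suffix class. So it suffices to show that $i$ is not critical if $\sigma_i=\sigma_j$ and $z_i\approx z_j$ for some $j>i$.

Put $v=u_{i+1}\cdots u_j$. Then $vz_j\approx z_j$, and hence $v^tz_j\approx z_j$ for all $t$. Choose $\omega\ge1$ such that the relation $G(v^\omega)$ is idempotent, and put $P=M_{v^\omega}$.

Let the sets $S_c$ be the recurrent classes of the Markov chain $P$, and let $S$ be their union. By idempotence, $P$ is positive on each $S_c\times S_c$, and every state has a transition into $S$. Therefore
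$$y=\lim_{t\to\infty}P^ty_{z_j}$$
exists and is constant on each $S_c$.

Repeat the blocks $u_{i+1},\dots,u_j$ a total of $\omega$ times, writing $v^\omega=v_1\cdots v_N$. Repeat the classes in the same way, obtaining $\tau_0,\dots,\tau_N$ with $\tau_0=\tau_N=\sigma_i$. Each $\tau_k$ is admissible after $(\tau_{k-1},G_k)$, where $G_k=G(v_k)$. Put $S_c^k=S_cG_1\cdots G_k$. Since $S_c^N\subseteq S_c$, the sets $S_c^k$ are pairwise disjoint for each $k$.

Let $W_k$ be the set of states related by $G_{k+1}\cdots G_N$ to some state of $S$. Then $W_0=[n]$ and $W_N=S$, and we can choose maps $g_k\subseteq G_k$ sending $W_{k-1}$ into $W_k$. Admissibility supplies words $v_k'$ with
$$\tau_{k-1}\cdot v_k'=\tau_k,\qquad g_k\subseteq G(v_k'),\qquad S_c^{k-1}G(v_k')\subseteq S_c^k .$$

The word $v'=v_1'\cdots v_N'$ fixes the class $\sigma_i$. Its matrix keeps $S$ closed and enters $S$ from every state with positive probability. Take any $u\in\sigma_i$. Along a subsequence of $t$, the vectors $x_{u(v')^t}$ converge to a probability vector $x$ supported on $S$.

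Now let $\sigma'$ be admissible after $(\sigma_i,G_1)$. Choose $v''$ with $\sigma_i\cdot v''=\sigma'$ and $S_cG(v'')\subseteq S_c^1$ for all $c$. The stochastic matrix $Q=M_{v''v_2\cdots v_N}$ keeps each $S_c$ closed, so $xQy=xy$. Thus, along the subsequence, the two words
$$u(v')^t\,v^{\omega t}z_j\qquad\text{and}\qquad u(v')^t\,v''\,v_2\cdots v_N\,v^{\omega t}z_j$$
have acceptance probabilities with the same limit. By isolation, for large $t$ they are both in $L$ or both outside it.

Membership of the first word is $[\sigma_i,z_i]$. Membership of the second is $[\sigma',z_{i+1}]$, because
$$v_2\cdots v_Nv^{\omega t}z_j=u_{i+2}\cdots u_j\,v^{\omega-1+\omega t}z_j\approx z_{i+1}.$$
Hence $i$ is not critical. ∎

The next lemma allows blocks of length $2^{O(n^2\log^2n)}$ to be sampled with only $O(n\log n)$ significant bits. Say that $P'$ is *$\varepsilon$-close* to $P$ if $|P'(s,s')-P(s,s')|\le\varepsilon P(s,s')$ for all $s,s'$.

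**Lemma 4.** *Let $\ell\ge1$ and $(240\ell)^n\varepsilon\le1$. Let $P_t,P_t'$, for $1\le t\le m\le T$, be stochastic $n\times n$ matrices, with $P_t'$ $\varepsilon$-close to $P_t$. Then*
$$\|P_1\cdots P_m-P_1'\cdots P_m'\|\le(240\ell)^n\varepsilon+6nTe^{-\ell}.$$

**Proof.** Let $D_n(\varepsilon)$ be the supremum of the left side. Clearly $D_1=0$. It suffices to prove, for $n\ge2$ and $240\ell\varepsilon\le1$, that
$$D_n(\varepsilon)\le D_{n-1}(240\ell\varepsilon)+480\ell\varepsilon+6Te^{-\ell}.\tag{1}$$

In each row of $P_t$, call one largest entry the *main* transition and the others *side* transitions. Let $\rho_t$ be the largest total side probability of a row.

Independently for each $t$, draw a map $F_t$ whose values are independent and distributed as the rows of $P_t$. It fails to be onto with probability at least $\rho_t$. Indeed, once the values outside a row attaining $\rho_t$ are fixed, at most one value in that row makes the map onto.

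If $F_t$ is not onto, *mark* $t$ with probability $1/2$. The total marking probability $\theta_t$ lies in $[\rho_t/2,1/2]$, and $Q_t=\mathbb E[F_t\mathbf 1_{t\text{ marked}}]\le P_t/2$ entrywise. Define the stochastic matrices
$$R_t=\frac{P_t-Q_t}{1-\theta_t},\qquad R_t'=\frac{P_t'-Q_t}{1-\theta_t}.$$
In both products substitute $F_t$ at marked times. At unmarked times substitute $R_t$ and $R_t'$ respectively. The expectations of the new products are the original products, so it is enough to bound their expected distance.

On a positive side transition, $|R_t'/R_t-1|\le2\varepsilon$. On a main transition of probability $1-\zeta$, the row sums give
$$|P_t'-P_t|\le\varepsilon\min(\zeta,1-\zeta)\le2\varepsilon\zeta(1-\zeta),$$
so there $|R_t'/R_t-1|\le4\varepsilon\rho_t$. In both $R_t$ and $R_t'$, each row has side probability at most $3\rho_t$.

Call a maximal interval of unmarked times a *run*. For a given starting time, the shortest interval with $\sum\rho_t>2\ell$ is wholly unmarked with probability at most $e^{-\ell}$. Hence, except with probability $Te^{-\ell}$, every run has $\sum\rho_t\le2\ell$. The exceptional event contributes at most $2Te^{-\ell}$ to the expected distance. Fix an outcome outside it.

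Let $Y$ count the side transitions of a path through one run. In either chain, and from any starting state,
$$\mathbb E\,2^Y\le\prod(1+3\rho_t)\le e^{6\ell},\qquad\text{so}\qquad \Pr[Y>11\ell]\le e^{-\ell}.$$
Replace the two matrices of the run by the matrices $H,H'$ obtained by conditioning each row on $Y\le11\ell$. Over all runs and both products, this costs at most $4Te^{-\ell}$.

For a retained path, the logarithm of the ratio of its two probabilities has absolute value at most
$$2(11\ell\cdot2\varepsilon+2\ell\cdot4\varepsilon)=60\ell\varepsilon.$$
Conditioning at most doubles this bound. Therefore $H'$ is $240\ell\varepsilon$-close to $H$.

Renumbering the marked maps, the first product is now $H_0F_1H_1\cdots F_kH_k$, where empty runs give identity matrices. The second has $H_i'$ in place of $H_i$. Exchanging $H_0$ and $H_k$ costs at most $480\ell\varepsilon$.

Enclose the image of each $F_i$ in a set of $n-1$ states. Between consecutive such sets, $H_iF_{i+1}$ and $H_i'F_{i+1}$ are stochastic matrices of order $n-1$, and the second is $240\ell\varepsilon$-close to the first. Exchanging all of these costs at most $D_{n-1}(240\ell\varepsilon)$. This proves (1). ∎

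**Lemma 5.** *Suppose $\log T=O(n^2\log^2n)$. There is an estimator of size $O(n^3\log^2n)$, storing only $0,\beta,1$, whose estimate for any fixed word of length at most $T$ is bad with probability at most $\gamma/(K^2+2)$. Estimates for different blocks are independent.*

**Proof.** Write each $M_a$ as a convex combination of at most $n^2$ maps. To do so, choose a positive entry in every row, subtract the largest possible multiple of that map, and repeat. Each subtraction removes a positive entry and keeps the row sums equal.

Put $\tau=\delta/(64n^2T)$. Delete the coefficients smaller than $\tau$, giving their mass to the largest coefficient. This changes a product of at most $T$ matrices by at most $2n^2\tau T=\delta/32$. For a given letter, let the remaining coefficients be $\alpha_1\le\dots\le\alpha_m$, with maps $F_1,\dots,F_m$. Put $s_i=\alpha_1+\dots+\alpha_i$, so that $\tau\le s_i\le n^2\alpha_i$.

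We sample with floating-point keys. Choose $\Lambda=O(n^2\log^2n)$ with $(1-\beta)^\Lambda<\tau$. Toss $\Lambda$ coins of bias $\beta$, and let $j$ be the position of the first 1. Toss $b$ further coins to get a string $z$. The random key is $U=(j,z)$, or a special least key if there was no first 1. Order the other keys by decreasing $j$, and then by $z$.

For a key $\kappa=(j,z)$ we have $\Pr[U<\kappa]\ge(1-\beta)^j$, and therefore
$$\Pr[U=\kappa]\le\nu\Pr[U<\kappa],\qquad \nu=\frac{\beta}{1-\beta}\max(\beta,1-\beta)^b.$$
Let $\kappa_i$ be the least key with $\Pr[U\le\kappa_i]\ge s_i$. It is not the special key, so $\Pr[U\le\kappa_i]\le(1+\nu)s_i$.

Select the map $F_i$ with the least $i$ such that $U\le\kappa_i$. Its probability differs from $\alpha_i$ by at most $\nu s_i\le\nu n^2\alpha_i$. The expected map is thus $\nu n^2$-close to $\sum\alpha_iF_i$.

Take $\ell=\lceil\ln(384nT/\delta)\rceil$, and choose $b=O(n\log n)$ so that $(240\ell)^n\nu n^2\le\delta/64$. By Lemma 4 and the cost of the deletion, the expected product of independently sampled maps along a word $v$, with $|v|\le T$, is within $\delta/16$ of $M_v$.

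Maintain $r$ independent such products, where $r$ is a power of 2, and let $C$ be their average. Apply Hoeffding's inequality to each row and each vector of signs. The distance of $C$ from its expectation exceeds $\delta/16$ with probability at most
$$n2^n\exp(-r\delta^2/512).$$
For a suitable $r=O(n)$ this is at most $\gamma/(K^2+2)$.

It remains to count the nodes. Generating the $r$ keys takes $O(r(\Lambda+b))=O(n^3\log^2n)$ nodes.

The $r$ selections are made together, by the standard method of sorting. The input letter chooses a table of records $(\kappa_i,i,F_i)$, padded to length $n^2$ by repeating the last record. Sort these records together with the $r$ numbered queries. Among equal keys put queries first, and then table records in order of $i$. One backward pass gives each query the map in the next table record. A second sort restores the order of the queries. There are $O(n^2)$ records of $O(n\log n)$ bits, so this takes $O(n^3\log^2n)$ nodes.

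Composing the $r$ pairs of maps with multiplexers, and counting to obtain $C$, takes $O(n^3\log n)$ nodes. ∎

**Proof of Theorem 2.** Use the estimator of Lemma 5. Also maintain $G(v)$ exactly by Boolean matrix multiplication, and save it with $B$ at the end of each block. This takes $O(n^3)$ nodes.

Modify step 1 of the algorithm as follows. The machine keeps the decoded class if it is admissible after $(\sigma_{k-1},G(u_k))$. Otherwise it takes the first admissible class. By Lemmas 1 and 2, space $O(n^3)$ and $\log T=O(n^2\log^2n)$ suffice. The network therefore has the stated size.

Every computed class is admissible. By (F1), it is the true successor whenever the estimate used is good.

Put $\varepsilon=\gamma/(K^2+2)$, and fix a word $w=u_1\cdots u_kv$ with $|v|<T$. If $k=0$, (F2) bounds the error by $\varepsilon$. Otherwise apply Lemma 3 with $m=k-1$ and $z=u_kv$. Let $E_i$ be the event that $i$ is critical and $\sigma_{i+1}\ne\sigma_i\cdot u_{i+1}$.

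Since $w$ is fixed, whether $i$ is critical depends only on $\sigma_i$. The estimate for $u_{i+1}$ is independent of $\sigma_i$. Hence
$$\sum_i\Pr[E_i]\le\varepsilon\sum_i\Pr[i\text{ is critical}]\le\varepsilon K^2.$$

If no $E_i$ occurs, then $[\sigma_{i+1},z_{i+1}]=[\sigma_i,z_i]$ at every index, critical or not. In that case $[\sigma_{k-1},u_kv]=[\sigma_0,w]$. By (F2), the answer is then correct unless $B$ or $C$ is bad. The total error is at most $\varepsilon(K^2+2)=\gamma$. ∎

The original cut-point can be kept. If $L$ is neither empty nor $\Sigma^*$, then $\delta\le\lambda\le1-\delta$. For any $\gamma<\delta$, the network then recognises $L$ at cut-point $\lambda$.

## 6. From Neural Networks to Languages

We now count the languages that networks of finite precision can recognise and compare them with those of automata. The aim is to make each of about $n^2$ probabilities hold about $n$ readable bits, while keeping the cut-point isolated on every word.

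**Theorem 3.** *Fix $\Sigma$ with $|\Sigma|\ge2$, and fix $0<\delta\le1/8$. The $n$-state probabilistic automata with gap $\delta$ recognise $2^{\Theta(n^3)}$ languages. For all large $n$ and every prescribed set of at most $2^q$ probabilities, one of these languages requires*
$$N(q+\log N)=\Omega(n^3)$$
*of every $q$-bit network of size $N$ that recognises it, at any cut-point. In particular, $N=\Omega(n^3/\log n)$ for fixed $q$.*

**Proof.** The table of Lemma 1 determines the language, so there are $2^{O(n^3)}$ languages. For the lower bounds, let $d$ be large. We build automata with $O(d)$ states in four steps.

*Step 1. Storing a table.* Let $\varphi=(\sqrt5-1)/2$, and let $I$ be the set of integers $k$ for which
$$\alpha(k)=4\varphi-3(k-\tfrac12)2^{-d}$$
lies in $[0,1/d]$. Then $I\subseteq\{0,\dots,2^d-1\}$ and $|I|\ge\lfloor2^d/(3d)\rfloor$. Choose any table $(k_{ij})$ with entries in $I$, where $0\le i,j<d$.

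The *reader* has states *no*, *yes*, $r_0,\dots,r_{d-1}$ and $w_1,\dots,w_D$, where $D=32d$. It starts in *no* and accepts in *yes*. Its letters act as follows, and in all remaining cases the state is unchanged.

| Letter | Action |
|---|---|
| `0` | *yes* → *no* with probability $1/2$ |
| `1` | *no* → *yes* with probability $1/2$ |
| `m` | *no* and *yes* each go to $r_0$ with probability $1/4$ |
| `s` | $r_i\to r_{i+1\bmod d}$ |
| `t` | $r_i\to r_j$ with probability $\alpha(k_{ij})$ for each $j$, and to *no* with the remaining probability |
| `c` | $r_0$ → *yes*; every other $r_i$ → *no* |
| `(` | *yes* → *no*; *no* → $w_1$; $w_l\to w_{l+1}$ for $l<D$ |
| `)` | *yes* and *no* are exchanged; $w_1$ → *yes*; $w_{l+1}\to w_l$ |

For $0\le i,j<d$ and $0\le k<2^d$, let $E_0$ consist of the $d$ binary digits of $k$, least significant first, followed by $\mathtt m\,\mathtt s^i\,\mathtt t\,\mathtt s^{d-j}\,\mathtt c$. From *no*, the digits lead to *yes* with probability $k2^{-d}$. So $E_0$ ends in *yes* with probability
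$$p_0=\tfrac34k2^{-d}+\tfrac14\alpha(k_{ij})=\varphi+\tfrac34\,2^{-d}\left(k-k_{ij}+\tfrac12\right),$$
and in *no* otherwise.

*Step 2. Amplification.* Put $E_l=E_{l-1}\,\texttt{(}\,E_{l-1}\,\texttt{)}$. The word $E_{l-1}$ has balanced parentheses of depth $l-1$, so it returns $w_1$ to itself when $l\le D$. By induction, $E_l$ leads from *no* to *yes* with probability
$$p_l=(1-p_{l-1})+p_{l-1}(1-p_{l-1})=1-p_{l-1}^2,$$
and to *no* otherwise.

Two levels apply the map $A(p)=2p^2-p^4$, which satisfies
$$A(p)-p=p(1-p)(p+1+\varphi)(p-\varphi).$$
Thus $A$ never moves a point of $[0,1]$ towards $\varphi$. On $[0.1,0.9]$ it multiplies the distance from $\varphi$ by at least $1.1$. We have $|p_0-\varphi|\ge\frac38 2^{-d}$ and $1.1^{16d}>4^d$. It follows that
$$p_D\ge0.9\ \text{ if }k\ge k_{ij},\qquad p_D\le0.1\ \text{ if }k<k_{ij}.$$

*Step 3. Excluding all other words.* There is a fixed deterministic one-tape Turing machine with a printer that behaves as follows. Given $1^i0^{d-i}\#1^j0^{d-j}\#$ followed by the $d$ digits of $k$, it prints $E_D$ and halts. It needs only $O(d)$ cells, since the recursion uses one stack bit per level. Write its configurations as strings of a common length $\ell=O(d)$ over a fixed alphabet $\Gamma$.

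Encode each move by a *round*. A round consists of the old and new configurations on two tracks, then $\ell$ rewind symbols, then the letter printed or a blank. Let $H(i,j,k)$ be the concatenation of the rounds of the whole computation. The reader acts only on the printed letters.

A deterministic *format checker* with $O(\ell)$ states verifies four conditions:

* the word is a nonempty sequence of rounds of this shape;
* each round is a legal move with the correct printed symbol;
* the first configuration is an initial one of the above form;
* the last configuration is halting.

A position counter and a finite control suffice for this. It remains to check that the new configuration of each round equals the old configuration of the next.

Choose independent uniform vectors $g(t,a)\in\mathbb F_2^5$, for $1\le t\le J+\ell$ and $a\in\Gamma$. For $0\le s<J$ and $X\in\Gamma^\ell$, put
$$h_s(X)=\sum_{t=1}^{\ell}g(s+t,X_t).$$
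Let $X\ne X'$, and let $t$ be the last position where they differ. The difference $h_s(X)-h_s(X')$ contains the term $g(s+t,X_t)$, which occurs in no difference with smaller $s$. These differences are therefore independent and uniform.

By Hoeffding's inequality, more than $J/10$ of them vanish with probability at most $\exp(-2J(1/10-1/32)^2)$. Take a union bound over the at most $|\Gamma|^{2\ell}$ pairs. For some $J=O(\ell)$ we can fix $g$ so that every unequal pair collides for at most $J/10$ values of $s$.

The *link checker* starts with a pointer at a uniformly random $s$. It advances the pointer on two-track symbols, accumulating the hashes of both tracks, and moves it back on rewind symbols. It rejects if the hash of an old configuration differs from that of the preceding new one, or if the pointer leaves $\{0,\dots,J+\ell\}$. Otherwise it accepts. It stores one pointer and a bounded number of further bits, so it has $O(d)$ states.

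On a word of correct format, the pointer returns to $s$ after every round. The link checker therefore accepts each $H(i,j,k)$ with probability 1, and every other word of correct format with probability at most $0.1$.

Now start the reader, the format checker or the link checker, each with probability $1/3$. A word $H(i,j,k)$ with $k\ge k_{ij}$ is accepted with probability at least $2.9/3$. On every other word, one of the three accepts with probability at most $0.1$, so the total is at most $2.1/3$. The cut-point $5/6$ has gap $2/15>1/8$.

Finally, encode the fixed alphabet by binary strings of equal length. Reject incomplete codes, unused codes and any other letters of $\Sigma$. This multiplies the number of states by a constant.

*Step 4. Counting.* Take $d=\Theta(n)$ so that at most $n$ states are used, and pad with unreachable states. Let $W$ be the set of the $d^22^d$ encoded words $H(i,j,k)$. This set does not depend on the table. Different tables give languages with different intersections with $W$, and there are $|I|^{d^2}=2^{(1-o(1))d^3}$ tables.

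There are $2^{O(N(q+\log N))}$ networks with at most $N$ nodes over the prescribed set, for $N\ge2$. As its cut-point varies, one network selects at most $|W|+1=2^{O(d)}$ subsets of $W$. To cover all the tables we therefore need $N(q+\log N)=\Omega(d^3)$. ∎

In particular, a conversion that keeps $O(n^2)$ nodes needs $\Omega(n)$ bits per address. The last theorem shows that isolation cannot be dropped from Theorems 1 and 2, even if the size bounds are given up.

**Theorem 4.** *Let $V\subset[0,1]$ be countable. Some five-state probabilistic automaton over $\{0,1\}$ has a language, at cut-point $1/2$, that no PLN network storing values from $V$ recognises at any cut-point.*

**Proof.** Fix $\theta\in(0,1)$, and put $\theta_1=\theta$ and $\theta_0=1-\theta$. The states are a start state, *no*, *yes*, an accepting sink and a rejecting sink. The state *yes* is also accepting.

On its first letter $a$, the automaton goes to *no* with probability $1/2$, to the accepting sink with probability $\theta_a/2$, and otherwise to the rejecting sink. Later letters act on *no* and *yes* as the digits do in the reader. Thus
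$$p(aw)=\frac{\operatorname{val}(w)+\theta_a}{2},$$
where $\operatorname{val}(w)$ is the binary fraction obtained by reversing $w$. The language is
$$L_\theta=\{1w:\operatorname{val}(w)>1-\theta\}\cup\{0w:\operatorname{val}(w)>\theta\}.$$

Binary fractions are dense, so no $L_\theta$ contains another. The languages of one network at different cut-points are nested, so each network recognises at most one $L_\theta$. There are countably many networks over $V$ and uncountably many values of $\theta$. ∎

## 7. Conclusions

For nodes of fixed precision, the conversion of probabilistic automata into PLN networks fails in general. When the cut-point is isolated by a fixed gap, it holds at polynomial cost. For a fixed alphabet of at least two letters and a fixed gap of at most $1/8$, the worst-case size of a bounded-error network storing $0$, $1/2$ and $1$ lies between $\Omega(n^3/\log n)$ and $O(n^3\log^2n)$. Deterministic RAM networks of size $O(n^{4.38})$ also suffice. Thus removing randomness from such an automaton, which can cost exponentially many states, costs only polynomially many nodes.

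Three questions remain open. The bounds for PLN networks differ by a factor of $\log^3n$. For RAM networks, the exponent is located only between 3 and 4.38. Finally, we have not restricted the number of layers traversed in one step, and we do not know whether the same sizes can be reached with a bounded number of layers.
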